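\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\dd{{\rm d}}
\def\1{\mathbf{1}}
\def\nn{|\!|\!|}

\begin{document}
\title{On Volatility Estimation of a Hidden Ergodic Diffusion with Unknown Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary scalar diffusion is observed on $[0,T]$ in white Gaussian noise of
fixed intensity. We estimate its constant volatility when its drift, a linear
restoring force plus a bounded function, is unknown. For a linear drift the
rate is $T^{-1/2}$. We prove that if the bounded part lies in a H\"older ball of
order $\beta\ge1$, then the minimax rate is $T^{-(\beta+1)/(2\beta+5)}$. It is
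attained by a recurrent estimator built from finitely many linear filters. If
the bounded part is analytic and uniformly bounded in a strip, the minimax error
lies between constant multiples of $(\ln T)^{3}\,T^{-1/2}$ and
$(\ln T)^{9/2}\,T^{-1/2}$. Thus the parametric rate is lost in each of these
classes, even in an arbitrarily small neighbourhood of the Ornstein-Uhlenbeck
model.
\end{abstract}

\section{Introduction}

Consider the partially observed system
\begin{align}
\dd X_t&=aY_t\,\dd t+\sigma\,\dd W_t,\qquad X_0=0,\label{1}\\
\dd Y_t&=S(Y_t)\,\dd t+b\,\dd V_t,\label{2}
\end{align}
where $W$ and $V$ are independent Wiener processes and $Y$ is a stationary
solution of \eqref{2}, independent of $W$. Only $X^T=(X_t,\,0\le t\le T)$ is
observed. The constant $\sigma>0$ is determined by the quadratic variation of
$X$, so we treat it as known. The process $aY$ satisfies an equation of type
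\eqref{2} with $ab$ in place of $b$. We therefore put $a=1$. The parameter of
interest is $\vartheta=b^2$, and $T\to\infty$.

If $S(y)=-fy$, this is the hidden Ornstein-Uhlenbeck model. Kutoyants
\cite{K19a} constructed for it a recurrent One-step MLE-process which estimates
$b$ at the rate $T^{-1/2}$. The joint estimation of $(f,b)$ and the adaptive
filter are studied in \cite{K23}, and a coupled linear system in \cite{GG26}.
These works rely on the Kalman-Bucy equations and hence on the linearity of $S$.
We ask how much of this accuracy remains when $S$ is known only to be smooth.

In the usual settings the drift does not affect the rate for the volatility.
\begin{itemize}
\item {\it No noise.} The quadratic variation of $Y$ gives $b^2$ exactly.
\item {\it Small noise}, $\sigma\to0$ with $T$ fixed. The rate is $\sqrt\sigma$
\cite{K19b}. Its discrete counterpart is the rate $n^{-1/4}$ for $n$ noisy
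high-frequency observations \cite{GJ01}, \cite{R11}.
\item {\it Parametric drift}, $T\to\infty$. In the linear model the rate remains
$T^{-1/2}$ when $f$ is unknown \cite{K23}.
\end{itemize}
Nonparametric results exist for noise-free data at a fixed time step
\cite{GHR04}, and for the invariant density from noisy data with a vanishing
step \cite{ESZ03}, \cite{MS24}. We know of no minimax result for $\vartheta$ in
\eqref{1}-\eqref{2} with fixed $\sigma$ and a nonparametric drift.

Fix $0<\underline\vartheta<\bar\vartheta$, $0<\underline f<\bar f$ and $L>0$. We
consider the pairs $(\vartheta,S)$ with
\begin{align*}
\vartheta\in[\underline\vartheta,\bar\vartheta],\qquad S(y)=-fy+g(y),\qquad
f\in[\underline f,\bar f],
\end{align*}
under one of two conditions on the real function $g$.
\begin{itemize}
\item Class ${\cal H}_\beta$, $\beta\ge1$. Let $l$ be the largest integer
strictly below $\beta$. Then $|g^{(j)}|\le L$ for $0\le j\le l$, and
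$|g^{(l)}(x)-g^{(l)}(y)|\le L|x-y|^{\beta-l}$.
\item Class ${\cal A}_\rho$, $\rho>0$. The function $g$ extends holomorphically
to the strip $|{\rm Im}\,y|<\rho$, where $|g|\le L$.
\end{itemize}
The minimax error over a class ${\cal F}$ is
\begin{align*}
{\cal E}_T({\cal F})=\inf_{\bar\vartheta_T}\ \sup_{(\vartheta,S)\in{\cal F}}
\left(\Ex_{\vartheta,S}\,(\bar\vartheta_T-\vartheta)^2\right)^{1/2},
\end{align*}
where the infimum is over all estimators based on $X^T$. We prove that, for large $T$,
\begin{align*}
{\cal E}_T({\cal H}_\beta)\asymp T^{-\frac{\beta+1}{2\beta+5}},\qquad\qquad
\frac{c\,(\ln T)^3}{\sqrt T}\le{\cal E}_T({\cal A}_\rho)\le
\frac{C\,(\ln T)^{9/2}}{\sqrt T}.
\end{align*}
The constant $L$ and the lengths of the two parameter intervals can be
arbitrarily small. The loss is also invisible to the information bound, which at
the Ornstein-Uhlenbeck model is the same as in the linear problem (Section 7).

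The loss comes from fast oscillations of the drift. They slow the diffusion down
\cite{LJ62}, an effect known to bias estimators in multiscale models
\cite{PS07}. Suppose that an oscillation of frequency $u$ lowers the effective
volatility by $\delta$. If we raise $b$ to compensate, a non-Gaussian term of
size $\delta u^{-2}$ still remains in the likelihood. We therefore compare two
oscillating models, with frequencies $u$ and $2u$, in which these terms agree.
Their volatilities differ by a quantity of order $\delta$, while their laws are
only $\sqrt T\,\delta u^{-3}$ apart.

To prove this we need an expansion of the nonlinear smoother which is uniform in
$T$ and in the observations. We obtain it from a Burgers equation. Majorizing a
perturbation series through a Hamilton-Jacobi equation is an idea of Brydges and
Kennedy \cite{BK87}. The estimator is a continuous time relative of the realized
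kernels of \cite{BHLS08}.

Below, $c$ and $C$ are positive constants which may change from line to line.
They may depend on $\sigma$ and on the class, but not on $T$.

\section{Recurrent estimator.}

Let $p(y)\propto\exp\left(2\vartheta^{-1}\int_0^yS\right)$ be the invariant
density, and let $\|\cdot\|$ be the norm of $L^2(p)$. The operator
$H=-\frac\vartheta2\partial^2-S\partial$ is self-adjoint and nonnegative in this
space. Its domain contains the $C^2$ functions whose derivatives grow at most
polynomially.

Since $|g|\le L$, we have $p(y)\le Ce^{-cy^2}$ and $p\ge c$ on $[-1,1]$. Moreover,
$p(y+v)\le p(y)e^{(2Lv-fv^2)/\vartheta}$ for $y,v\ge0$. Hence
$\int_y^\infty p\le Cp(y)$ for $y\ge0$, and integration by parts gives
\begin{align*}
\int_0^\infty\left(F-F(0)\right)^2p\le2C\int_0^\infty\left|F-F(0)\right||F'|\,p .
\end{align*}
The same holds on the negative half-line. This is a Poincar\'e inequality, and therefore
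\begin{align}
\label{gap}
\left\|e^{-tH}F-\textstyle\int Fp\right\|\le e^{-ct}\|F\|
\end{align}
uniformly over the class.

Let $Q$ be the spectral measure of $H$ associated with the function $y$. Then
\begin{align}
\label{spec}
R(v)=\Ex Y_0Y_v=\int_0^\infty e^{-zv}Q(\dd z),\qquad Hy=-S,\qquad
\int_0^\infty z\,Q(\dd z)=\frac\vartheta2 .
\end{align}
So we look for a kernel whose Laplace transform is close to $z$.

Take an integer $n\ge1$ and a number $\Lambda\ge n$. Put $Z^{(-1)}=X$ and define
\begin{align}
\dd Z^{(j)}_t&=-\Lambda Z^{(j)}_t\,\dd t+\dd Z^{(j-1)}_t,\qquad Z^{(j)}_0=0,
\qquad j=0,\ldots,n,\nonumber\\
Z_t&=\Lambda^2\sum_{j=1}^njZ^{(j)}_t,\qquad\qquad
\vartheta^\star_t=\frac2t\int_0^tZ_s\,\dd X_s .\label{est}
\end{align}
The estimator-process satisfies
$\dd\vartheta_t^\star=t^{-1}\left(2Z_t\,\dd X_t-\vartheta_t^\star\,\dd t\right)$.
In terms of the Laguerre polynomials $L_j$,
\begin{align*}
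Z_t=\int_0^t\ell(t-s)\,\dd X_s,\qquad
\ell(v)=\Lambda^2e^{-\Lambda v}\sum_{j=1}^njL_j(\Lambda v).
\end{align*}
With $x=z/(z+\Lambda)$, the Laplace transform of $\ell$ is
\begin{align}
\label{lap}
\hat\ell(z)=\Lambda(1-x)\sum_{j=1}^njx^j=z\left[1-x^n-nx^n(1-x)\right].
\end{align}
Write $Z=Z^Y+\sigma Z^W$, according to the two terms of \eqref{1}.

\begin{proposition}
\label{P1}
For $t\ge1$ and $1\le n\le\Lambda$, uniformly over either class,
\begin{align}
\label{rep}
\vartheta_t^\star-\vartheta=-{\cal B}+\frac{2\sigma^2}t\int_0^tZ^W_s\,\dd W_s+e_t,
\qquad\Ex e_t^2\le\frac{Cn^4\Lambda^2}t,
\end{align}
where the constant ${\cal B}$ satisfies
\begin{align}
\label{bias}
0\le{\cal B}\le2(n+1)\int_0^\infty z\min(1,z/\Lambda)^n\,Q(\dd z).
\end{align}
Moreover, $\Ex(\vartheta_t^\star-\vartheta)^2\le C\left({\cal B}^2+n^3\Lambda^3/t\right)$.
\end{proposition}

{\bf Proof.} The inequality $|L_j(v)|\le e^{v/2}$ gives
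$|\ell(v)|\le n^2\Lambda^2e^{-\Lambda v/2}$. We have
\begin{align*}
\Ex\vartheta_t^\star=2\int_0^\infty\ell(v)\,(1-v/t)_+\,R(v)\,\dd v
=2\int_0^\infty\hat\ell(z)\,Q(\dd z)+O(n^2/t).
\end{align*}
Put ${\cal B}=2\int(z-\hat\ell(z))\,Q(\dd z)$. Then \eqref{spec} and \eqref{lap}
give \eqref{bias} and $\Ex\vartheta_t^\star=\vartheta-{\cal B}+O(n^2/t)$.

Next,
\begin{align*}
\int_0^tZ\,\dd X=\int_0^tZ^YY\,\dd s+\sigma\int_0^tZ^Y\dd W
+\sigma\int_0^tZ^WY\,\dd s+\sigma^2\int_0^tZ^W\dd W.
\end{align*}
By \eqref{gap} and the Markov property, the variance of
$\int_v^tY_{s-v}Y_s\,\dd s$ is at most $Ct(1+v)$. By Minkowski's inequality the
first integral then has variance at most $Cn^4\Lambda^2t$. Given $Y$, the second
and third integrals are centered Gaussian, with variances at most
$\|\ell\|_{L^1}^2\int_0^tY_s^2\,\dd s$. This proves \eqref{rep}.

The last integral has variance at most $t\|\ell\|_{L^2}^2$. For $z=i\omega$ we
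have $|x|\le1$ and $|1-x|\le\Lambda/|\omega|$. The two expressions in
\eqref{lap} give
$|\hat\ell(i\omega)|\le\min\left(n^2\Lambda^2/|\omega|,\ 2|\omega|+n\Lambda\right)$,
so $\|\ell\|^2_{L^2}\le Cn^3\Lambda^3$. Finally,
$n^4\Lambda^2\le n^3\Lambda^3$. \hfill$\square$

\section{Auxiliary results.}

In this section $b$ and $r$ range over compact subsets of $(0,\infty)$, and
$u\ge1$. Let $\xi$ be the stationary Ornstein-Uhlenbeck process with generator,
covariance and law
\begin{align*}
{\cal L}_r=\frac{b^2}2\partial_x^2-rx\partial_x,\qquad
K(t)=\frac{b^2}{2r}e^{-r|t|},\qquad\Gamma_r .
\end{align*}
We write $\langle F\rangle=\Ex F(\xi_0)$.

Let $J$ be an interval and $\theta$ a real continuous function on $J$. Let
$\zeta$ be a complex number and $\varphi$ a bounded complex function vanishing
outside $J$. We need the Burgers equation
\begin{align}
\label{bur}
\partial_tG=({\cal L}_r-r)G+\partial_x\left[\tfrac12G^2-b^2\zeta\1_J(t)\cos(ux+\theta_t)\right]+b^2\varphi_t .
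\end{align}
Put $({\cal R}F)_t=\int_{-\infty}^te^{(t-s)({\cal L}_r-r)}F_s\,\dd s$. We solve
\eqref{bur} by the series $G=\sum_{j\ge1}G^{(j)}$, where
\begin{align*}
G^{(1)}=b^2{\cal R}\left[\varphi-\zeta\1_J\partial_x\cos(ux+\theta)\right],\qquad
G^{(j)}=\frac12\sum_{i=1}^{j-1}{\cal R}\partial_x\left[G^{(i)}G^{(j-i)}\right].
\end{align*}
Let $\alpha=b^2/(4r)$ and $\rho>0$. For $F(x)=\int e^{ikx}\hat F(\dd k)$ define
\begin{align*}
\|F\|_w=\int w(k)\,|\hat F|(\dd k),\qquad
w(k)=\exp\left(\frac{\alpha u}4\,{\rm dist}(k,u\ZZ)+\rho|k|\right).
\end{align*}
Since $w(k+k')\le w(k)w(k')$, this norm is submultiplicative. It also bounds
$|F|$ in the strip $|{\rm Im}\,x|\le\rho$.

\begin{lemma}
\label{L1}
Put $B=16/(b^2u)$ and $a_*=Bb^2|\zeta|e^{\rho u}+b^2\|\varphi\|_\infty/r$. If
$a_*<1/(4B)$, then the series converges to a solution of \eqref{bur}, and
$\sup_t\|G_t\|_w\le2a_*$. If moreover $J$ is bounded, then
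$\int\|G_t\|_w\,\dd t<\infty$, and the derivative $\dot G$ of $G$ with respect to
$\varphi$, in a bounded direction $\psi$ supported in $J$, satisfies
\begin{align}
\label{dot}
\int\|\dot G_t\|_w\,\dd t\le\frac{2b^2}r\,\|\psi\|_{L^1}.
\end{align}
\end{lemma}

{\bf Proof.} With $k'=ke^{-rs}$ we have
$e^{s{\cal L}_r}e^{ikx}=e^{-\alpha(k^2-k'^2)}e^{ik'x}$ and
$|k|e^{-rs}\dd s=|\dd k'|/r$. Hence, in absolute value, ${\cal R}\partial_x$
spreads the frequency $k$ over the segment between $0$ and $k$ with density
$r^{-1}e^{-\alpha(k^2-k'^2)}$. We claim that
\begin{align}
\label{key}
\frac1r\int_0^{|k|}e^{-\alpha(k^2-k'^2)}\,w(k')\,\dd k'\le B\,w(k).
\end{align}
Let $0\le k'\le k$. If $k\le u/2$, then $w(k')\le w(k)e^{-\alpha u(k-k')/4}$. If
$k>u/2$, then $w(k')\le w(k)e^{\alpha u(k-k')/4}$ and $k^2-k'^2\ge u(k-k')/2$. In
both cases the integrand is at most $w(k)e^{-\alpha u(k-k')/4}$. Since
$4/(\alpha ru)=B$, this proves \eqref{key}.

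By induction there are positive measures $\pi_j$, independent of $t$, such that
$|\hat G_t^{(j)}|\le\pi_j$. By \eqref{key} they can be chosen so that
$a_j=\int w\,\dd\pi_j$ satisfy
\begin{align*}
a_1\le a_*,\qquad a_j\le\frac B2\sum_{i=1}^{j-1}a_ia_{j-i}.
\end{align*}
The partial sums $s_N=a_1+\dots+a_N$ obey $s_{N+1}\le a_*+Bs_N^2/2$. So
$\sum a_j\le2a_*\le1/(2B)$. The factor $e^{\rho|k|}$ in $w$ allows termwise
differentiation in $x$, and $G$ solves \eqref{bur}.

By \eqref{key} and Fubini's theorem,
$\int\|({\cal R}\partial_xF)_t\|_w\,\dd t\le B\int\|F_t\|_w\,\dd t$. Thus the
numbers $d_j=\int\|\dot G^{(j)}_t\|_w\,\dd t$ satisfy
$d_1\le b^2\|\psi\|_{L^1}/r$ and $d_j\le B\sum_{i<j}a_id_{j-i}$. Hence
$\sum d_j\le2d_1$, which is \eqref{dot}. The same argument applied to $G^{(j)}$
gives $\int\|G_t\|_w\,\dd t<\infty$. \hfill$\square$

The first application is the construction of oscillating drifts.

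\begin{lemma}
\label{L2}
Let $f$ range over a compact subset of $(0,\infty)$, and let $0<\lambda\le cu^2$.
There is a real function $g$ such that
$\Psi(y)=\exp\left(b^{-2}\int_0^yg\right)$ satisfies
\begin{align}
\label{ground}
{\cal L}_f\Psi=\left(\lambda\cos(uy)+{\rm const}\right)\Psi .
\end{align}
For every $\rho>0$ with $\lambda e^{\rho u}\le cu^2$, the function $g$ is
holomorphic in $|{\rm Im}\,y|<\rho$, and $|g|\le32\lambda e^{\rho u}/u$ there.
\end{lemma}

{\bf Proof.} Apply Lemma \ref{L1} with $r=f$, $J=\RR$, $\theta=0$, $\varphi=0$
and $\zeta=\lambda$. The terms of the series are real and depend neither on $t$
nor on $\rho$. Let $g$ be its sum. Integrating \eqref{bur} in the space variable gives
\eqref{ground}. \hfill$\square$

The second application concerns the perturbed Gaussian measure itself. For a
bounded interval $J=[t_0,t_1]$ put $U=\int_J\cos(u\xi_s+\theta_s)\,\dd s$ and
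\begin{align*}
{\cal Z}(\zeta,\varphi)=\Ex\,e^{-\zeta U+\int\varphi\xi},\qquad
M_t(\zeta,\varphi)=\frac{\Ex\,\xi_t\,e^{-\zeta U+\int\varphi\xi}}{{\cal Z}(\zeta,\varphi)} .
\end{align*}

\begin{lemma}
\label{L3}
There are $c$ and $C$, independent of $J$, $\theta$ and $u$, such that for
$|\zeta|\le cu^2$ and $\|\varphi\|_\infty\le cu$ we have
${\cal Z}(\zeta,\varphi)\ne0$ and
\begin{align}
\label{M}
|M_t(\zeta,\varphi)|\le Cu,\qquad t\in J .
\end{align}
For real $\lambda$ with $|\lambda|\le cu^2$, let $K_\lambda$ be the covariance
operator in $L^2(J)$ of the probability measure proportional to
$e^{-\lambda U}\Gamma_r$. Then
\begin{align}
\label{cov}
\|K_\lambda-K_0\|_{\rm op}\le C|\lambda|u^{-2}.
\end{align}
\end{lemma}

{\bf Proof.} Apply Lemma \ref{L1} with $\rho=1/u$. For $t\ge t_0$ define $\Phi_t(x)$ by
\begin{align*}
b^2\partial_x\Phi_t=G_t,\qquad
\langle\Phi_t\rangle=\int_{t_0}^t\left\langle\frac{G_s^2}{2b^2}
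-\zeta\1_J(s)\cos(ux+\theta_s)\right\rangle\dd s .
\end{align*}
The function
\begin{align*}
\partial_t\Phi-{\cal L}_r\Phi-\frac{b^2}2(\partial_x\Phi)^2+\zeta\1_J\cos(ux+\theta)-\varphi x
\end{align*}
is constant in $x$ by \eqref{bur}, and its mean $\langle\cdot\rangle$ is zero. So
it vanishes. Thus $e^\Phi$ solves the linear equation with generator ${\cal L}_r$
and potential $\varphi x-\zeta\1_J\cos(ux+\theta)$. It equals $1$ at $t_0$ and
grows at most exponentially in $x$. The Feynman-Kac formula and the
reversibility of $\xi$ give $\langle e^{\Phi_t}\rangle={\cal Z}$ for $t\ge t_1$.

Let $t\to\infty$ along a sequence on which $\|G_t\|_w\to0$. We obtain
\begin{align*}
{\cal Z}=\exp\left\{\frac1{2b^2}\int_{t_0}^\infty\langle G_s^2\rangle\,\dd s
-\zeta\int_J\langle\cos(ux+\theta_s)\rangle\,\dd s\right\}\ne0 .
\end{align*}
Differentiate this identity in the direction $\psi$. By \eqref{dot} and
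$\|G_s\|_w\le Cu$,
\begin{align*}
\left|\int_J\psi_tM_t\,\dd t\right|
=b^{-2}\left|\int_{t_0}^\infty\langle G_s\dot G_s\rangle\,\dd s\right|\le Cu\,\|\psi\|_{L^1}.
\end{align*}
As $M_t$ is continuous in $t$, this proves \eqref{M}.

Now let $\|\psi\|_\infty\le1$. The function $M_t(\zeta,\varepsilon\psi)$ is
holomorphic in $|\zeta|<cu^2$, $|\varepsilon|<cu$. By Cauchy's inequality, its
$\varepsilon$-derivative at $\varepsilon=0$ is bounded by $C$. For $\zeta=\lambda$
this derivative is $(K_\lambda\psi)(t)$. The Schwarz lemma in $\zeta$ gives
$|(K_\lambda\psi-K_0\psi)(t)|\le C|\lambda|u^{-2}$. The kernel of
$K_\lambda-K_0$ is symmetric, so \eqref{cov} follows from the Schur test.
\hfill$\square$

The last lemma will remove the odd terms of the expansion in $\lambda$.

\begin{lemma}
\label{L4}
For any times $s_j$ and any integers $q_j$ with $\sum q_j\ne0$,
\begin{align*}
{\rm Var}\Big(\sum q_j\xi_{s_j}\Big)\ge\frac{b^2}{4r}.
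\end{align*}
\end{lemma}

{\bf Proof.} The variance equals $b^2\int q(t)^2\dd t$, where
$q(t)=\sum_{s_j>t}q_je^{-r(s_j-t)}$. Put $I(t)=r\int_{-\infty}^tq$. Then
$I(t)-q(t)=\sum_{s_j\le t}q_j$ is an integer, so $|q|\ge{\rm dist}(I,\ZZ)$. The
continuous function $I$ goes from $0$ to the nonzero integer $\sum q_j$. Therefore
\begin{align*}
\int q^2\,\dd t\ge\frac1r\int{\rm dist}(I,\ZZ)\,|I'|\,\dd t\ge\frac1{4r}.
\tag*{$\square$}
\end{align*}

\section{Two close models.}

Denote by $\Pb^T_{\vartheta,S}$ the law of $X^T$. Fix
$\vartheta_0\in(\underline\vartheta,\bar\vartheta)$ and
$f_0\in(\underline f,\bar f)$.

\begin{proposition}
\label{P2}
Let $u=u_T$ and $\lambda=\lambda_T$ satisfy
\begin{align*}
u^2/\ln T\to\infty,\qquad u\le T^{1/6},\qquad0<\lambda\le1 .
\end{align*}
For large $T$ there are two models $(\vartheta_i,S_i)$, $i=1,2$, with
$S_i(y)=-f_iy+g_i(y)$ and $(\vartheta_i,f_i)\to(\vartheta_0,f_0)$, such that
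\begin{align}
&\vartheta_2-\vartheta_1=\left(24/\vartheta_0+o(1)\right)\lambda^2u^{-4},\label{sep}\\
&\left\|\Pb^T_{\vartheta_1,S_1}-\Pb^T_{\vartheta_2,S_2}\right\|_{\rm TV}
\le C\sqrt T\,\lambda^2u^{-7}+o(1).\label{tv}
\end{align}
Whenever $\lambda e^{2\rho u}\le cu^2$, the functions $g_i$ are holomorphic in
$|{\rm Im}\,y|<\rho$ and satisfy there
\begin{align}
\label{gi}
|g_i|\le C\lambda e^{2\rho u}/u .
\end{align}
\end{proposition}

{\bf Proof.} Put $\delta=\lambda^2u^{-4}$. Note that $\delta\le u^{-4}$.

{\it Step 1. Choice of the models.} Let $m_0=1/\vartheta_0$ and
$\kappa=f_0^2/\vartheta_0$. To each $m\in[m_0/2,m_0]$ we associate
\begin{align*}
b^2=\frac1m,\qquad f^2=\frac\kappa m,\qquad r^2=\frac{\kappa+\sigma^{-2}}m .
\end{align*}
The covariance $K$ of Section 3 then has the Fourier transform
\begin{align*}
\hat K(\omega)=\frac1{m\omega^2+\kappa+\sigma^{-2}} .
\end{align*}
Introduce $v(h)=\exp\{-u^2(K(0)-K(h))\}$ and
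\begin{align*}
\mu=\frac{\lambda^2u^2}2\int_0^1h^2v(h)\,\dd h,\qquad
\nu=\frac{\lambda^2u^4}{12}\int_0^1h^4v(h)\,\dd h .
\end{align*}
On $[0,1]$ we have $K(0)-K(h)=h/(2m)+O(h^2)$ and $v(h)\le e^{-cu^2h}$. Hence
\begin{align}
\label{mom}
\int_0^1h^sv(h)\,\dd h\le C_s\,u^{-2s-2},\qquad s\ge0,
\end{align}
and
\begin{align}
\label{munu}
\mu=\frac{8m^3\lambda^2}{u^4}\left(1+O(u^{-2})\right),\qquad
\nu=\frac{64m^5\lambda^2}{u^6}\left(1+O(u^{-2})\right).
\end{align}

Take $(\lambda_1,u_1)=(\lambda,u)$ and $(\lambda_2,u_2)=(8\lambda,2u)$. By the
intermediate value theorem we can choose $m_i$ such that
\begin{align}
\label{mass}
m_i+\mu_i=m_0,
\end{align}
where $\mu_i$ and $\nu_i$ are computed from $(m_i,\lambda_i,u_i)$. Put
$\vartheta_i=1/m_i$ and $f_i=(\kappa/m_i)^{1/2}$, and let $g_i$ be given by Lemma
\ref{L2} with $(\lambda_i,u_i)$. That lemma gives \eqref{gi}. By \eqref{munu},
$\mu_1\sim8m_0^3\delta$ and $\mu_2\sim32m_0^3\delta$, which gives \eqref{sep}.
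Since $\lambda_1^2u_1^{-6}=\lambda_2^2u_2^{-6}$, we also have
\begin{align}
\label{nu}
|\nu_1-\nu_2|\le C\delta u^{-4}.
\end{align}
It remains to prove \eqref{tv}. We omit the index $i$ when a statement applies
to both models.

{\it Step 2. A longer observation interval.} Let $J=[t_0,t_1]=[-T,2T]$. Consider
the following law of the signal on $J$:
\begin{align*}
\Pi(\dd Y)\propto\exp\left\{\int_J\left[\frac{Y_t^2}{2\sigma^2}-\lambda\cos(uY_t)\right]\dd t\right\}\Gamma_r(\dd Y).
\end{align*}
Let $\Pi_S$ be the law of the stationary solution of \eqref{2}. By Girsanov's
formula, \eqref{ground} and the identity $r^2-f^2=b^2/\sigma^2$,
\begin{align*}
\Pi_S&\propto\Psi(Y_{t_0})\,\Psi(Y_{t_1})\,e^{-\lambda\int_J\cos(uY)}\,\Gamma_f,\\
\Pi&\propto F(Y_{t_0})\,F(Y_{t_1})\,e^{-\lambda\int_J\cos(uY)}\,\Gamma_f,
\qquad F(y)=e^{-(r-f)y^2/(2b^2)}.
\end{align*}
By \eqref{gi} with $\rho=1/u$, $g$ tends to zero uniformly. So the function
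$F/\Psi$ is uniformly bounded, and its integral against $p$ is bounded away from
zero. Put $F_T=e^{-TH}(F/\Psi)$. On $[0,T]$ the density of $\Pi$ with respect to
$\Pi_S$ is proportional to $F_T(Y_0)F_T(Y_T)$. By \eqref{gap}, the two laws on
$[0,T]$ are within $Ce^{-cT}$ in total variation.

Let $\tilde\Pb_i$ be the law of the observations \eqref{1} on all of $J$, started
from $0$ at $t_0$, when $Y\sim\Pi_i$. The increments on $[0,T]$ are a function of
these observations. It is therefore enough to prove \eqref{tv} for $\tilde\Pb_1$
and $\tilde\Pb_2$.

{\it Step 3. Reduction to the smoothers.} The density of $\tilde\Pb$ with respect
to the law of $\sigma W$ is
\begin{align*}
D(X)={\rm const}\cdot\int\exp\left\{\sigma^{-2}\int_JY\,\dd X-\lambda\int_J\cos(uY)\,\dd t\right\}\Gamma_r(\dd Y).
\end{align*}
Put
\begin{align*}
\eta_t=\sigma^{-2}\int_JK(t-s)\,\dd X_s,\qquad t\in\RR .
\end{align*}
By the Cameron-Martin formula, the conditional law of $Y-\eta$ given $X$ is
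proportional to $e^{-\lambda U}\Gamma_r$, with $\theta=u\eta$. Hence the smoother is
\begin{align*}
\hat Y_t=\tilde\Ex(Y_t\,|\,X)=\eta_t+M_t(\lambda,0).
\end{align*}
As a function of the path $X/\sigma$, the logarithm $\ln D$ has Cameron-Martin
gradient $\hat Y/\sigma$ and Hessian $K_\lambda/\sigma^2$. By \eqref{cov}, for
large $T$ and every $X$,
\begin{align*}
\sigma^{-2}\|K_\lambda\|_{\rm op}\le\frac1{1+\kappa\sigma^2}+Cu^{-2}\le1-c .
\end{align*}

We use the Bakry-\'Emery criterion in the following form. Suppose that the
logarithm of a density with respect to Wiener measure has Hessian at most $1-c$.
Then the corresponding measure $P$ satisfies the logarithmic Sobolev inequality
\begin{align*}
{\rm KL}(P'\,\|\,P)\le\frac1{2c}\int\left\|\nabla\ln\frac{\dd P'}{\dd P}\right\|^2\dd P' .
\end{align*}
Under $P$, a functional with $\|\nabla\|\le1$ is sub-Gaussian about its mean, with
variance parameter $1/c$. See \cite[Chapter 5]{BGL14} and, for Wiener space,
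\cite{FU00}. In our case one can also apply the finite-dimensional statement to
polygonal approximations of $X$. Indeed, $D$ is continuous in the path and lies
between constant multiples of a Gaussian likelihood ratio.

Thus
\begin{align}
\label{lsi}
{\rm KL}(\tilde\Pb_1\,\|\,\tilde\Pb_2)\le C\,\tilde\Ex_1\int_J\left(\hat Y_{1,t}-\hat Y_{2,t}\right)^2\dd t .
\end{align}
The law $\tilde\Pb_1$ is invariant under $X\mapsto-X$, so linear functionals are
centered. For deterministic $\psi$ and $q\ge2$ we obtain
\begin{align}
\label{sub}
\left(\tilde\Ex_1\Big|\int_J\psi\,\dd X\Big|^q\right)^{1/q}\le C_q\|\psi\|_{L^2(J)} .
\end{align}

{\it Step 4. Expansion of the smoother.} Write
$M_t(\lambda,0)=\sum_{j\ge1}\lambda^jM_t^{(j)}$. By \eqref{M} and Cauchy's
inequality, $|M^{(j)}_t|\le Cu(cu^2)^{-j}$. Therefore, for all $X$ and $t\in J$,
\begin{align}
\label{rem}
\Big|\sum_{j\ge4}\lambda^jM_t^{(j)}\Big|\le Cu\delta^2\le C\delta u^{-3}.
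\end{align}
With $z_j=\Ex U^j/j!$ and $n_j=\Ex\,\xi_tU^j/j!$, the first coefficients are
\begin{align*}
M_t^{(1)}=-n_1,\qquad M_t^{(2)}=n_2-n_1z_1,\qquad
M_t^{(3)}=-n_3+n_2z_1+n_1(z_2-z_1^2).
\end{align*}
Call a quantity {\it negligible} if it is $O(T^{-N})$ for every $N$, uniformly in
$X$ and $t\in J$.

Expand the cosines into exponentials. If $\sum q_j\ne0$, Lemma \ref{L4} gives
\begin{align*}
\left|\Ex\,e^{iu\sum q_j\xi_{s_j}}\right|+\left|\Ex\,\xi_t\,e^{iu\sum q_j\xi_{s_j}}\right|
\le Cu\,e^{-cu^2}\sum|q_j| .
\end{align*}
Since $u^2/\ln T\to\infty$, the quantities $z_1$, $n_1$ and $n_3$ are negligible,
while $z_2$ and $n_2$ are $O(T^2)$. Hence $M^{(1)}_t$, $M^{(3)}_t$ and
$M^{(2)}_t-n_2$ are negligible. In $n_2$ only the terms with $q_1=-q_2$ matter.
For these, Gaussian integration by parts gives
\begin{align*}
&\Ex\,\xi_t\cos\left(u(\xi_s-\xi_{s'})+u(\eta_s-\eta_{s'})\right)\\
&\qquad=-u\left[K(t-s)-K(t-s')\right]\sin\left(u(\eta_s-\eta_{s'})\right)v(s-s').
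\end{align*}
This expression enters $n_2$ with the factor $1/4$. The region $|s-s'|>1$ is
negligible.

Introduce the averages
\begin{align*}
A_hF(s)=\frac1h\int_{s-h}^sF,\qquad A_h^*F(s)=\frac1h\int_s^{s+h}F .
\end{align*}
The process $\eta$ is continuously differentiable, and
$\eta_s-\eta_{s-h}=hA_h\eta'(s)$. We put $s'=s-h$ and use the symmetry in
$(s,s')$. Up to a negligible term, $M^{(2)}_t$ equals $N_t$, where
\begin{align}
\label{N}
N=\frac u2\int_0^1h\,v(h)\;K'*A_h^*\left[\1_{[t_0+h,\,t_1]}\sin\left(uhA_h\eta'\right)\right]\dd h .
\end{align}

{\it Step 5. Cancellation.} For a process $F$ put
$\nn F\nn^2=\tilde\Ex_1\int_\RR F_t^2\,\dd t$. The operators $A_h$, $A_h^*$ and
convolution with $K'$ are uniformly bounded in this norm. Let $|\cdot|_q$ denote
the norm of $L^q(\tilde\Pb_1)$, and let $e(s)=e^{-c\,{\rm dist}(s,J)}$. We have
$K'(t)=-{\rm sgn}(t)e^{-r|t|}/(2m)$. So \eqref{sub} gives, for $|x|\le1$,
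\begin{align}
\label{eta}
|\eta_s'|_q\le C_q\,e(s),\qquad|\eta'_{s+x}-\eta'_s|_q\le C_q|x|^{1/2}e(s).
\end{align}
It also gives, for any kernel $k\in L^2(\RR)$,
\begin{align}
\label{mult}
\Big|\!\Big|\!\Big|\int_Jk(\cdot-s)\,\dd X_s\Big|\!\Big|\!\Big|\le C\sqrt T\,\|\hat k\|_{L^2}.
\end{align}

We simplify $\lambda^2N$ by four replacements. Each error is measured in
$\nn\cdot\nn$, using Minkowski's inequality in $h$ and \eqref{mom}.
\begin{enumerate}
\item Remove the indicator in \eqref{N}. By $|\sin z|\le|z|$ and \eqref{eta}, the
error is at most $C\lambda^2u^2\int h^2v\le C\delta$. This is at most
$C\sqrt T\,\delta u^{-3}$, because $u\le T^{1/6}$.
\item Replace $\sin z$ by $z-z^3/6$. By \eqref{eta} with $q=10$, the error is at
most $C\sqrt T\lambda^2u^6\int h^6v\le C\sqrt T\,\delta u^{-4}$.
\item In the linear term replace $A_h^*A_h$ by the identity. The process
$K'*(A_h^*A_h-1)\eta'$ has the form \eqref{mult}, with
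\begin{align*}
|\hat k(\omega)|=\frac{\omega^2\hat K(\omega)^2}{\sigma^2}
\left|\frac{\sin^2(\omega h/2)}{(\omega h/2)^2}-1\right|\le C\min\left(h^2,\omega^{-2}\right).
\end{align*}
So $\|\hat k\|_{L^2}\le Ch^{3/2}$, and the error is at most
$C\sqrt T\lambda^2u^2\int h^{7/2}v\le C\sqrt T\,\delta u^{-3}$.
\item In the cubic term replace $A_h^*(A_h\eta')^3$ by $(\eta')^3$. By \eqref{eta}
with $q=6$, the difference has norm at most $C\sqrt{Th}$. The error is at most
$C\sqrt T\lambda^2u^4\int h^{9/2}v\le C\sqrt T\,\delta u^{-3}$.
\end{enumerate}
Together with Step 4, this yields on $J$
\begin{align}
\label{exp}
\hat Y=\eta+\mu\,K'*\eta'-\nu\,K'*(\eta')^3+\Delta,\qquad
\nn\1_J\Delta\nn\le C\sqrt T\,\delta u^{-3}+o(1).
\end{align}

Let $K_{(0)}$ and $\eta_{(0)}$ be the functions $K$ and $\eta$ for $m=m_0$. The
linear part $\eta+\mu K'*\eta'$ has the transfer function
$\sigma^{-2}(\hat K-\mu\omega^2\hat K^2)$. By \eqref{mass},
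\begin{align*}
\hat K-\mu\omega^2\hat K^2=\hat K_{(0)}-\mu^2\omega^4\hat K^2\hat K_{(0)} .
\end{align*}
By \eqref{mult}, the linear part is therefore within $C\sqrt T\delta^2$ of
$\eta_{(0)}$.

Since $|m-m_0|\le C\delta$, we have $|K'(t)-K_{(0)}'(t)|\le C\delta e^{-c|t|}$. By
\eqref{sub}, $|\eta'_s-\eta'_{(0),s}|_6\le C\delta e(s)$. Hence $K'*(\eta')^3$ is
within $C\sqrt T\delta$ of the process $\Xi=K_{(0)}'*(\eta_{(0)}')^3$, and
$\nn\Xi\nn\le C\sqrt T$.

Thus, for both models, $\hat Y_i=\eta_{(0)}-\nu_i\,\Xi$ up to an error of the size
given in \eqref{exp}. The processes $\eta_{(0)}$ and $\Xi$ do not depend on $i$.
By \eqref{nu},
\begin{align*}
\nn\1_J(\hat Y_1-\hat Y_2)\nn\le C\sqrt T\,\delta u^{-3}+o(1).
\end{align*}
Now \eqref{lsi} and Pinsker's inequality give \eqref{tv}. \hfill$\square$

We will combine this proposition with Le Cam's two-point bound. If two laws are
within $1/2$ in total variation, then any estimator is at distance at least
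$|\vartheta_2-\vartheta_1|/2$ from the true value, with probability at least
$1/4$, under one of them. If both models belong to ${\cal F}$, it follows that
\begin{align}
\label{two}
{\cal E}_T({\cal F})\ge|\vartheta_2-\vartheta_1|/4 .
\end{align}

\section{Minimax rate. Case of H\"older drift.}

\begin{theorem}
\label{T1}
Let $\beta\ge1$ and $\sigma>0$ be fixed. For all large $T$,
\begin{align*}
c\,T^{-\frac{\beta+1}{2\beta+5}}\le{\cal E}_T({\cal H}_\beta)\le C\,T^{-\frac{\beta+1}{2\beta+5}} .
\end{align*}
The upper bound is attained by the estimator $\vartheta_T^\star$ of \eqref{est}
with $\Lambda=T^{1/(2\beta+5)}$ and any fixed $n\ge2\lceil\beta/2\rceil+1$.

If instead $T\Lambda^{-2\beta-5}\to0$, then for every model in ${\cal H}_\beta$
and every $\tau\in(0,1]$
\begin{align*}
\sqrt{\frac{\tau T}{\Lambda^3}}\left(\vartheta^\star_{\tau T}-\vartheta\right)
\Longrightarrow{\cal N}\left(0,4\sigma^4D_n\right),\qquad
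D_n=\int_0^\infty e^{-2v}\Big(\sum_{j=1}^njL_j(v)\Big)^2\dd v .
\end{align*}
\end{theorem}

{\bf Proof.} For the lower bound, apply Proposition \ref{P2} with
\begin{align*}
u=T^{1/(4\beta+10)},\qquad\lambda=\varepsilon u^{1-\beta},\qquad0<\varepsilon\le1 .
\end{align*}
Here $\lambda\le1$ because $\beta\ge1$. By \eqref{gi} with $\rho=1/u$ and Cauchy's
inequality, $|g_i^{(j)}|\le C\varepsilon u^{j-\beta}$ on $\RR$ for $j\le l+1$. Hence
\begin{align*}
|g_i^{(l)}(x)-g_i^{(l)}(y)|\le C\varepsilon u^{l-\beta}\min(1,u|x-y|)\le C\varepsilon|x-y|^{\beta-l}.
\end{align*}
So both models belong to ${\cal H}_\beta$ if $\varepsilon$ is small. The right
side of \eqref{tv} is $C\varepsilon^2+o(1)$, which is below $1/2$ for small
$\varepsilon$. By \eqref{sep},
\begin{align*}
\vartheta_2-\vartheta_1\ge c\,\varepsilon^2u^{-2\beta-2}=c\,\varepsilon^2\,T^{-\frac{\beta+1}{2\beta+5}},
\end{align*}
and \eqref{two} applies.

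For the upper bound we show that ${\cal B}\le C\Lambda^{-\beta-1}$. Put
$q=\lceil\beta/2\rceil$ and $\chi(z)=\min(1,z/\Lambda)$. Since $n\ge2q+1$, we have
$z\chi^n\le\Lambda^{-1}z^2\chi^{2q}$. By \eqref{spec} and \eqref{bias},
\begin{align}
\label{b1}
{\cal B}\le C\Lambda^{-1}\left\|\chi(H)^qS\right\|^2 .
\end{align}

Now let $u=\sqrt\Lambda$. Define $S_u$ by convolving $g$ with a smooth compactly
supported kernel of order $l$ and bandwidth $1/u$. Then
\begin{align*}
|S-S_u|\le Cu^{-\beta},\qquad|S_u^{(d)}(y)|\le C_d(1+|y|)\,u^{(d-\beta)_+}.
\end{align*}
Let $H_u=-\frac\vartheta2\partial^2-S_u\partial$ and $F_j=H_u^jS_u$. The function
$F_j$ is a linear combination of products of at most $j+1$ derivatives of $S_u$,
of total order at most $2j$. Hence, for $j\le q$,
\begin{align*}
|F_j|\le C(1+|y|)^{j+1}u^{(2j-\beta)_+},\qquad|F_j'|\le C(1+|y|)^{j+1}u^{2j+1}.
\end{align*}
We have $HF_j=F_{j+1}-(S-S_u)F_j'$ and $\chi(z)\le z/\Lambda$. So, for $j<q$,
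\begin{align*}
\left\|\chi(H)^{q-j}F_j\right\|\le u^{-2}\left\|\chi(H)^{q-j-1}F_{j+1}\right\|+Cu^{2j-1-\beta}.
\end{align*}
Iterating and using $2q\ge\beta$, we obtain
\begin{align*}
\left\|\chi(H)^qS\right\|\le\|S-S_u\|+u^{-2q}\|F_q\|+Cu^{-1-\beta}\le Cu^{-\beta}.
\end{align*}
Thus \eqref{b1} gives ${\cal B}\le C\Lambda^{-\beta-1}$. By Proposition \ref{P1},
\begin{align*}
\Ex(\vartheta_T^\star-\vartheta)^2\le C\left(\Lambda^{-2\beta-2}+\Lambda^3/T\right),
\end{align*}
and the choice $\Lambda=T^{1/(2\beta+5)}$ gives the upper bound.

If $T\Lambda^{-2\beta-5}\to0$, then ${\cal B}$ and $e_{\tau T}$ in \eqref{rep} are
of smaller order than $\sqrt{\Lambda^3/T}$. In the time $\Lambda s$, the process
$\Lambda^{-3/2}Z_s^W$ is a fixed Gaussian moving average with an exponentially
decaying kernel. Hence $(\tau T\Lambda^3)^{-1}\int_0^{\tau T}(Z^W_s)^2\,\dd s\to D_n$
in probability. The central limit theorem for stochastic integrals completes the
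proof. \hfill$\square$

\section{Minimax bounds. Case of analytic drift.}

As $\beta\to\infty$, the exponent in Theorem \ref{T1} tends to $1/2$.
Nevertheless, the rate $T^{-1/2}$ is not reached even for analytic drifts.

\begin{theorem}
\label{T2}
Let $\rho>0$ and $\sigma>0$ be fixed. For all large $T$,
\begin{align*}
\frac{c\,(\ln T)^3}{\sqrt T}\le{\cal E}_T({\cal A}_\rho)\le\frac{C\,(\ln T)^{9/2}}{\sqrt T}.
\end{align*}
The upper bound holds for $\vartheta_T^\star$ with $n=2\lceil\ln T\rceil+1$ and
$\Lambda=C_0n^2$, where $C_0$ is a sufficiently large constant.
\end{theorem}

{\bf Proof.} Apply Proposition \ref{P2} with $u=\ln T/(16\rho)$ and
$\lambda=\varepsilon u^{7/2}T^{-1/4}$. Then
$\lambda e^{2\rho u}=\varepsilon u^{7/2}T^{-1/8}\to0$. By \eqref{gi}, both models
belong to ${\cal A}_\rho$ for large $T$. The right side of \eqref{tv} is
$C\varepsilon^2+o(1)$, and $\vartheta_2-\vartheta_1\ge c\,\varepsilon^2u^3/\sqrt T$.
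The lower bound follows from \eqref{two}.

For the upper bound write $n=2q+1$. By \eqref{spec} and \eqref{bias},
\begin{align*}
{\cal B}\le2(n+1)\Lambda^{-n}\|H^qS\|^2 .
\end{align*}
We claim that, for $0\le j\le q$,
\begin{align*}
|H^jS(y)|\le C^{j+1}n^j(n+|y|)^{j+1}\qquad\text{if }\ |{\rm Im}\,y|<\rho(1-j/n).
\end{align*}
This is clear for $j=0$. To pass from $j$ to $j+1$, use Cauchy's inequality on
discs of radius $\rho/n$. On such a disc the factor $(n+|y|)^{j+1}$ grows by at
most $e^\rho$. So the operator $H$ multiplies the bound by at most
$C\left(n^2+n(1+|y|)\right)\le Cn(n+|y|)$, which proves the claim.

Since $p$ has Gaussian tails, we get $\|H^qS\|\le(C_1n^2)^{q+1}$. With
$C_0\ge eC_1$ it follows that ${\cal B}\le Cn^3e^{-n}\le C/T$. Proposition
\ref{P1} now gives
\begin{align*}
\Ex(\vartheta_T^\star-\vartheta)^2\le\frac{Cn^3\Lambda^3}T\le\frac{C(\ln T)^9}T .
\tag*{$\square$}
\end{align*}

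\section{Discussion}

We close with three remarks.
\begin{enumerate}
\item The information bound does not detect the loss. At an Ornstein-Uhlenbeck
model, perturb the drift in a direction $g$. If $Y$ were observed, the score would be
\begin{align*}
\frac2\vartheta\left(\int_0^{Y_0}g-\Ex\int_0^{Y_0}g\right)+\frac1b\int_0^Tg(Y_t)\,\dd V_t .
\end{align*}
The component of $g$ along the Hermite polynomial of degree $j$ contributes to
the Wiener chaos of order $j+1$. The score of $X^T$ is obtained by conditioning
on $X^T$, which preserves each chaos. The score of $X^T$ for $\vartheta$ lies in
the second chaos, so only the linear component of $g$ is correlated with it.

Hence the efficient information for $\vartheta$ is the same as in the linear
model with $(f,b)$ unknown, where it is of order $T$. Theorems \ref{T1} and
\ref{T2} show that the corresponding rate cannot be attained uniformly.
Unattainable information bounds were first exhibited by Ritov and Bickel
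\cite{RB90}, for classes of low smoothness. Here the failure persists for every
$\beta\ge1$ and for analytic drifts.

\item The term $-{\cal B}$ in \eqref{rep} is never positive, and Proposition
\ref{P1} uses no quantitative smoothness of $g$. So \eqref{rep} provides lower
confidence bounds for $\vartheta$ which do not require knowledge of $\beta$.
Smoothness is needed only to bound $\vartheta$ from above.

\item We have not determined the exact power of $\ln T$ in Theorem \ref{T2}, or the
constant in Theorem \ref{T1}. The condition $\beta\ge1$ enters the lower bound
through $\lambda\le1$, which is used in \eqref{rem}. Rougher drifts would need a
finer estimate of this remainder. Our constants also depend on $\sigma$. The
joint limit $T\to\infty$, $\sigma\to0$, which should connect Theorem \ref{T1}
with the small noise rate of \cite{K19b}, remains open.
\end{enumerate}

\end{document}
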